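# Event-triggered consensus under persistently exciting interactions: a proof by cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the consensus theorem of Arun Kumar, Chowdhury, Srikant and Raisch for event-triggered single integrators. The graph is undirected, its weights are nonnegative and piecewise continuous, and every cut receives at least a fixed integrated weight in every time window of a fixed length. One scalar differential inequality gives both the decay of the untriggered network and a bound on the effect of triggering. With a static trigger, the edge states converge exponentially to a ball. Its radius is independent of the gain and the weights, and is at most the published radius under the conditions used to derive that radius. With a dynamic trigger, the edge states converge exponentially to zero, and they keep pace with the threshold whenever it decays more slowly than the untriggered network. Neither trigger produces Zeno behaviour.

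## 1. Introduction

Fireflies come to flash together, and bodies in thermal contact come to a common temperature, although each responds only to its neighbours. Consensus protocols are a basic model of such agreement. Their convergence on changing graphs was established by Jadbabaie et al. (2003) and Moreau (2004), among others.

When links fade and return, convergence depends on the weight they accumulate over time. Hendrickx and Tsitsiklis (2013) treated reciprocal interactions through weighted sums of the sorted states. Martin and Girard (2013) obtained a rate from the integrated weight across cuts, by following a gap in the sorted states to one end of the group. Chowdhury and Sukumar (2014) and Chowdhury et al. (2016) obtained a spectral rate for a persistently exciting spanning tree, using observability results from adaptive control.

Event-triggered protocols let each agent transmit only when its last message has become too inaccurate. Dimarogonas et al. (2012) and Seyboth et al. (2011) studied them on fixed graphs. Shi and Johansson (2013) treated jointly connected graphs through a robustness estimate propagated from node to node. Our subject is Theorem 2 of Arun Kumar et al. (2017), which covers persistently exciting weights. Its proof passes to diagonalized edge coordinates, imports the stability theorem of Chowdhury et al., and estimates a convolution with the transition matrix window by window.

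We replace these steps, including the imported theorem, by one lemma. For each set $S$ of agents, we compare the sum of their states with a multiple of $|S|(n-|S|)$. The slack in this comparison satisfies a scalar linear differential inequality. This shows at once that the untriggered network contracts and that triggering errors cannot build up. Eigenvalues appear only afterwards, when we compare our constants with the published ones.

The ingredients have precedents. Sums over one side of a cut are used by Hendrickx and Tsitsiklis and by Martin and Girard. Bounding subset sums by a concave function of the size of the subset is the method of Lovász and Simonovits (1990). A quadratic in $|S|$ is also a familiar tool for the voter model (Aldous and Fill, 2002, Chapter 14). To our knowledge, their combination in Lemma 1, which absorbs the triggering errors, is new. The estimate of inter-event times follows Seyboth et al.

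Sections 2 and 3 fix the notation and the model. Section 4 describes the triggers and proves the lemma. Section 5 proves the theorem, compares the radii and treats switching graphs. Section 6 gives two examples and Section 7 concludes.

## 2. Preliminaries

### 2.1 Graphs and cuts

Let $\mathcal G$ be a connected undirected graph on $V=\{1,\dots,n\}$, with $n\ge2$ and incidence matrix $D$. Put $p=n-1$. Time runs over $[t_0,\infty)$, where $t_0\ge0$.

The weights $w_{ij}(t)=w_{ji}(t)\ge0$ vanish on non-edges. They are piecewise continuous, and in particular bounded on bounded intervals. Let $W(t)$ be the diagonal matrix of edge weights and $L(t)=DW(t)D^\top$.

A *cut* is a nonempty proper subset $S\subset V$. Its weight is
$$w_S(t)=\sum_{i\in S,\ j\notin S}w_{ij}(t).$$

Given a spanning tree $\tau$, list its edges first, so that $D=D_\tau R$ with $R=[\,I\ \ Z\,]$. The edge states are $x_e=D^\top x$ and the tree edge states are $x_\tau=D_\tau^\top x$. Thus $\|x_e\|\le\rho\|x_\tau\|$, where $\rho=\sqrt{1+\|Z\|^2}$.

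### 2.2 Persistent excitation

A matrix signal $g$ is *persistently exciting* with positive constants $(\mu_1,\mu_2,T)$ if $\mu_1I\le\int_t^{t+T}gg^\top\le\mu_2I$ for all $t\ge t_0$. We need only that, for some $\mu,T>0$,
$$\int_t^{t+T}w_S\ \ge\ \mu\qquad\text{for every cut }S\text{ and every }t\ge t_0.\tag{1}$$

Every cut is crossed by a tree edge. Hence (1) follows from persistent excitation of the tree weights $W_\tau$, under either convention:

- If $g=W_\tau^{1/2}$, as in Chowdhury and Sukumar (2014), take $\mu=\mu_1$.
- If $g=W_\tau$, take $\mu=\mu_1/\omega$, where $\omega$ is the bound on the weights assumed in the proof of Arun Kumar et al. Example 2 shows that this convention needs such a bound.

### 2.3 Norms

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For $z\in\mathbb R^n$ with zero sum, put
$$z(S)=\sum_{i\in S}z_i,\qquad N(z)=\max_{S\text{ a cut}}\frac{z(S)}{|S|(n-|S|)}.$$
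Since $z(V\setminus S)=-z(S)$, the maximum is unchanged if $z(S)$ is replaced by $|z(S)|$. Singletons give $|z_i|\le pN(z)$. So $N$ is a norm on zero-sum vectors, and for every spanning tree
$$\|z_e\|\le\rho\|z_\tau\|\le2\rho\,p^{3/2}N(z).\tag{2}$$

## 3. Network Model

The agents are single integrators, $\dot x_i=u_i$. With gain $k>0$ and continuous communication, the consensus law gives the *nominal system*
$$\dot y=-kL(t)y.\tag{3}$$
Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

Call $\alpha_v>0$ a *nominal rate* if there is a constant $m_v$ such that every solution of (3) satisfies
$$\|y_\tau(t)\|\le m_v\,\mathrm e^{-\alpha_v(t-s)}\|y_\tau(s)\|\qquad(t\ge s\ge t_0).\tag{4}$$
This is the role of $m_v$ and $\alpha_v$ in Arun Kumar et al. We do not assume that a nominal rate exists; Theorem 1 produces one.

By equivalence of norms, $\alpha_v$ is a nominal rate exactly when there is a constant $A$ such that every zero-sum solution satisfies
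$$N(y(t))\le A\,\mathrm e^{-\alpha_v(t-s)}N(y(s))\qquad(t\ge s\ge t_0).\tag{5}$$

## 4. Event-Triggered Control

Let $\hat x_i$ be the value last broadcast by agent $i$, with $\hat x(t_0)=x(t_0)$, and put $e=\hat x-x$. The control $u=-kL(t)\hat x$ gives
$$\dot x=-kL(t)(x+e).\tag{6}$$
Agent $i$ resets $\hat x_i$ to $x_i$ as soon as $|e_i|$ would exceed $c\,\mathrm e^{-\beta t}$, where $c>0$. The trigger is *static* if $\beta=0$ and *dynamic* if $\beta>0$. In both cases
$$|e_i(t)|\le c\,\mathrm e^{-\beta t},\tag{7}$$
with equality in the left limit at each event of agent $i$.

The average of the states is constant along (6). Subtracting it from $x$ and $\hat x$ changes neither $e$, nor $x_e$, nor the equation. We therefore take $x$ to have zero sum.

### 4.1 The effect of bounded errors

Put
$$\delta=\frac{4\,(1-\mathrm e^{-2k\mu})}{n^2}\in(0,1).$$

**Lemma 1.** *Let $z$ be a zero-sum solution of $\dot z=-kL(z+e)$ on $[s,t]$, where $e$ is measurable and $|e_i|\le\varepsilon$ for all $i$. Let $r\ge\max\{N(z(s)),\varepsilon\}$. Then:*

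*(a) $N(z(t))\le r$.*

*(b) If (1) holds and $t\ge s+T$, then $N(z(t))\le r-\delta(r-\varepsilon)$.*

**Proof.** By continuity in $r$, we may assume $r>\max\{N(z(s)),\varepsilon\}$. For each $S\subseteq V$ define the slack
$$h_S=r\,|S|(n-|S|)-z(S).$$
Then $h_\emptyset=h_V=0$, and $h_S(s)>0$ for every cut. The second difference of $l\mapsto l(n-l)$ is $-2$. So for $i\in S$ and $j\notin S$,
$$z_i-z_j=2r-2h_S+h_{S\setminus\{i\}}+h_{S\cup\{j\}}.\tag{8}$$

Suppose that all slacks are nonnegative on $[s,t']$. Edges inside $S$ cancel in the derivative of $z(S)$. Hence, on this interval, (8) gives
$$\dot h_S=k\sum_{i\in S,\ j\notin S}w_{ij}\,(z_i-z_j+e_i-e_j)\ \ge\ 2k\,w_S\,(r-\varepsilon-h_S).$$
Integrating this scalar inequality, we get for every cut
$$h_S(t')\ge\theta\,h_S(s)+(1-\theta)(r-\varepsilon),\qquad\theta=\exp\Big(-2k\int_s^{t'}w_S\Big).\tag{9}$$

The right side is positive, so there is no first time $t'$ at which the slack of a cut vanishes. This proves (a), and shows that (9) holds at $t'=t$.

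Under the assumptions of (b), (9) gives $h_S(t)\ge(1-\mathrm e^{-2k\mu})(r-\varepsilon)$. Divide by $|S|(n-|S|)\le n^2/4$. ∎

## 5. Consensus Analysis

Put $C=2c\sqrt p$. Below, $K$ denotes a constant that may depend on the system, the exponents and the initial state, but not on $t$.

**Theorem 1.** *Assume (1), which holds in particular if the weights of a spanning tree are persistently exciting as in Section 2.2. Then $\alpha_0=-T^{-1}\ln(1-\delta)$ is a nominal rate. For every nominal rate $\alpha_v$, the event-triggered system (6) has the following properties.*

1. *With the static trigger, $\|x_e(t)\|\le\rho\,pC+K\mathrm e^{-\alpha_vt}$. Here $\rho$ may be computed from any spanning tree.*
2. *With the dynamic trigger, $\|x_e(t)\|\le K\mathrm e^{-bt}$ whenever $0<b\le\beta$ and $b<\alpha_v$. Thus consensus is exponential for every $\beta>0$, with rate at least $\beta$ if $\beta<\alpha_v$.*
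3. *For every $\beta\ge0$, the solution exists for all time and each bounded interval contains finitely many events. If the weights are bounded and $\beta<\alpha_v$, the inter-event times of each agent have a positive lower bound.*

**Note.** Theorem 2 of Arun Kumar et al. has the radius $\rho\kappa_2^m$ in item 1. Section 5.1 shows that $pC\le\kappa_2^m$ for their constants. Their clause on Zeno behaviour reads $\beta>\alpha_v$, while their proof assumes $\beta<\alpha_v$ throughout. Item 3 excludes Zeno behaviour in both ranges. Item 2 gives the rate $\beta$ on the whole range of their proof, and Example 1 shows that this rate cannot hold for all $\beta$.

**Proof.** Apply Lemma 1 to (3), with $\varepsilon=0$. The quantity $N(y)$ never increases, and it shrinks by the factor $1-\delta$ over each window of length $T$. So (5) holds with rate $\alpha_0$ and $A=(1-\delta)^{-1}$.

Now let $\alpha_v$ be any nominal rate. Global existence of $x$ is shown in the last step, using only Lemma 1(a).

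Fix $s\ge t_0$, and let $y$ be the nominal solution with $y(s)=x(s)$. The difference $z=x-y$ satisfies $\dot z=-kL(z+e)$ and $z(s)=0$. By (7), Lemma 1(a) applies with $r=\varepsilon=c\,\mathrm e^{-\beta s}$. Together with (5), it gives
$$N(x(t))\le A\,\mathrm e^{-\alpha_v(t-s)}N(x(s))+c\,\mathrm e^{-\beta s}\qquad(t\ge s).\tag{10}$$

*Static trigger.* Take $\beta=0$ and $s=t_0$ in (10), and use (2). This is item 1.

*Dynamic trigger.* Choose $H>0$ with $A\,\mathrm e^{-(\alpha_v-b)H}\le\frac12$, and put $F(t)=\mathrm e^{bt}N(x(t))$. Since $b\le\beta$ and $s\ge0$, (10) gives
$$F(s+H)\le\tfrac12F(s)+c\,\mathrm e^{bH}.$$
By induction, $F$ never exceeds the larger of $2c\,\mathrm e^{bH}$ and its maximum on $[t_0,t_0+H]$. Item 2 follows from (2).

*Absence of Zeno behaviour.* Between events $\hat x$ is constant, so only an accumulation of events could end the solution. By (6), (7) and $|x_i|\le pN(x)$,
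$$|\dot x_i(t)|\le2kp\,\|W(t)\|\,\big(pN(x(t))+c\,\mathrm e^{-\beta t}\big).\tag{11}$$
Lemma 1(a) gives $N(x)\le\max\{N(x(t_0)),c\}$ as long as the solution exists. So on any bounded interval of existence, the right side of (11) is at most $B\mathrm e^{-\beta t}$ for some $B>0$.

Suppose that agent $i$ has consecutive events at $t_1$ and $t_1+\gamma$ in this interval. Then
$$c\,\mathrm e^{-\beta(t_1+\gamma)}=|x_i(t_1+\gamma)-x_i(t_1)|\le B\gamma\,\mathrm e^{-\beta t_1},$$
so $\gamma\,\mathrm e^{\beta\gamma}\ge c/B$. Events therefore cannot accumulate, and the solution is global.

If $\beta<\alpha_v$, we have shown that $N(x(t))=O(\mathrm e^{-\beta t})$. For bounded weights, (11) then provides a single $B$ for all time. This completes item 3. ∎

### 5.1 Comparison with the published radius

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $D_\tau^\top D_\tau$. Arun Kumar et al. define
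$$\kappa_2=\frac{k\lambda_{\max}m_vC\mu_2\,\mathrm e^{\alpha_vt_0+2\alpha_vT}}{\mathrm e^{\alpha_vT}-1},$$
and let $\kappa_2^m$ be its least value over spanning trees. As a lower bound for $\alpha_v$ they quote
$$\alpha_*=-\frac{\ln(1-\eta)}{2T},\qquad\eta=\frac{2k\lambda_{\min}\mu_1}{(1+k\sqrt p\,\lambda_{\max}\mu_2)^2}.$$
This number can exceed $\alpha_0$, which is why Theorem 1 allows any nominal rate. The Appendix checks that $\alpha_*$ is one under their standing assumption, so this choice also needs no outside result.

**Proposition 1.** *We have $pC\le\kappa_2$ in each of the following cases:*

*(i) $\alpha_v=\alpha_*$, $m_v\ge1$ and $0<\mu_1\le\mu_2$;*

*(ii) $(m_v,\alpha_v)$ is any pair satisfying (4), and $\int_t^{t+T}\|RWR^\top\|\le\mu_2$ for all $t\ge t_0$.*

Case (i) is the explicit choice of constants. Case (ii) consists of the two bounds from which the published proof derives $\kappa_2$. Since $pC$ does not depend on the tree, it follows that $pC\le\kappa_2^m$.

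**Proof.** With $q=\mathrm e^{-\alpha_vT}$, we have $\kappa_2\ge k\lambda_{\max}m_vC\mu_2/(q(1-q))$. So it suffices to show
$$q(1-q)\le km_v\mu_2\lambda_{\min}\qquad\text{and}\qquad p\,\lambda_{\min}\le\lambda_{\max}.$$

*First inequality.* In case (i), use $q(1-q)\le(1-q^2)/2=\eta/2$. In case (ii), start (3) with $y_\tau(t_0)$ a unit eigenvector for $\lambda_{\min}$. Integrate $(D_\tau^\top D_\tau)^{-1}\dot y_\tau=-kRWR^\top y_\tau$ over $[t_0,\infty)$. By (4), this gives $1/\lambda_{\min}\le km_v\mu_2/(1-q)$.

*Second inequality.* This is an elementary fact about trees; see Lin et al. (2024) for work on this ratio. The quotient $\|z_\tau\|^2/\|z\|^2$ is at most $\lambda_{\max}$, and it is at least $\lambda_{\min}$ when $z$ has zero sum. Take a centroid $v$ of the tree, that is, a node whose removal leaves components of size at most $n/2$. Let $d$ be its degree and $X$ a largest component.

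- If $|X|=n/2$, the vector equal to $1$ on $X$ and $-1$ elsewhere gives $\lambda_{\min}\le4/n$. A proper colouring of the tree by $\pm1$ gives $\lambda_{\max}\ge4p/n$.
- Otherwise $a=(p-|X|)/|X|$ lies in $[1,d-1]$. The vector equal to $a$ on $X$, $0$ at $v$ and $-1$ elsewhere has zero sum. It gives $\lambda_{\min}\le(a^2+d-1)/(ap)\le d/p$, because $(a-1)(d-1-a)\ge0$. The indicator of $v$ gives $\lambda_{\max}\ge d$. ∎

### 5.2 Switching topologies

Condition (1) does not single out a tree, so the theorem applies directly when the spanning tree changes.

**Corollary 1.** *Let the graph switch at instants at least $t_L>0$ apart, and let every active edge have weight at least $\underline w>0$. Suppose that $[t_0,\infty)$ is divided, at switching instants, into intervals of length at most $t_{\max}$, over each of which the union of the graphs is connected. Then Theorem 1 holds with $T=2t_{\max}$ and $\mu=\underline w\,t_L$.*

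**Proof.** A window of length $2t_{\max}$ contains one of these intervals. Within that interval, every cut is crossed by an edge that is active for a time at least $t_L$. This gives (1). ∎

## 6. Examples

Two examples explain the restrictions above. In both, $n=2$, $t_0=0$ and $\xi=x_1-x_2$, so that $\dot\xi=-2kw\,(\xi+e_1-e_2)$.

**Example 1.** Let $w=1$ and $\mu=T$. Then $\alpha_0=2k$, which is the exact nominal rate. If $\beta>2k$, integration gives
$$\mathrm e^{2kt}\xi(t)\ge\xi(0)-\frac{4kc}{\beta-2k}.$$
For large $\xi(0)$, the edge state therefore does not decay at rate $\beta$.

**Example 2.** Let $w=4^l$ on $[l,l+16^{-l})$ for $l=0,1,\dots$, and $w=0$ elsewhere. Then $1\le\int_t^{t+2}w^2\le3$, but $\int_0^\infty w=4/3$. Hence
$$\xi(t)+2c\ge\mathrm e^{-8k/3}\,(\xi(0)+2c)\qquad\text{if }\xi(0)\ge0.$$
So persistent excitation with $g=W_\tau$ and unbounded weights does not give convergence to any fixed ball.

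## 7. Conclusions

On an undirected network, broadcast errors of size at most $c$ keep the trajectory within distance $c$ of the nominal one in the norm $N$, whatever the gain and the weights. When every cut is persistently active in the sense of (1), the same inequality makes the nominal system contract. These two facts give the convergence statements for both triggers and, with a bound on the speed of the agents, the absence of Zeno behaviour.

## Appendix. The numerical rate $\alpha_*$

The proof of Theorem 1 does not use this appendix. The result is that of Chowdhury et al. (2016), and the argument is the classical energy estimate of adaptive control (Anderson, 1977; Sastry and Bodson, 2011), written in node coordinates.

*Suppose that, over every window of length $T$, each tree edge has integrated weight at least $\mu_1$ and each edge has integrated weight at most $\mu_2$. Then $\alpha_*$ is a nominal rate.* These bounds follow from the standing assumption of Arun Kumar et al., read with $g=W^{1/2}$.

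**Proof.** Let $y$ be a zero-sum solution of (3). With integrals over $[s,s+T]$, put
$$Q=k\sum_{\{i,j\}}\int w_{ij}(y_i-y_j)^2=\tfrac12\big(\|y(s)\|^2-\|y(s+T)\|^2\big),\qquad\ell_i=\int|\dot y_i|.$$
Cauchy–Schwarz gives $\ell_i^2\le k^2p\mu_2\sum_j\int w_{ij}(y_i-y_j)^2$, so $\|\ell\|^2\le2kp\mu_2Q$. Changing signs on one colour class of the tree shows that $\sum_{\{i,j\}\in\tau}(\ell_i+\ell_j)^2\le\lambda_{\max}\|\ell\|^2$.

Throughout the window, $|y_i(s)-y_j(s)|\le|y_i(t)-y_j(t)|+\ell_i+\ell_j$. Take $L^2$ norms over the tree edges with weights $kw_{ij}(t)\,dt$. Using $\lambda_{\max}\ge2$, we get
$$\sqrt{k\mu_1\lambda_{\min}}\,\|y(s)\|\le\sqrt Q+\sqrt{k\mu_2\lambda_{\max}}\,\|\ell\|\le(1+k\sqrt p\,\lambda_{\max}\mu_2)\sqrt Q.$$
Hence $\|y(s+T)\|^2\le(1-\eta)\|y(s)\|^2$. Since $\|y\|$ is nonincreasing, the claim follows. ∎
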